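\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{reduction}{Reduction}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}

\title{The convex drum problem in a uniform magnetic field\\ is QMA-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convexity can make ground energies tractable. Lee gave a polynomial-time quantum algorithm for the lowest Dirichlet eigenvalue of the Laplacian on an $n$-dimensional polytope, and proposed extending it to all Weyl-convex Hamiltonians. We replace one derivative $\partial_2$ by $\partial_2-ix_1$, which puts a uniform magnetic field in one coordinate plane. Estimating the lowest eigenvalue to inverse-polynomial accuracy, on polytopes that contain the unit ball and have polynomial radius, then becomes QMA-complete. It follows that Weyl-convex minimization is QMA-hard. For convex bodies that contain the unit ball, have radius at most $R\ge n^C$, and are given by a membership oracle, the quantum query complexity at accuracy $1/R$ is $R^{\Theta(n)}$. The main construction uses one charged particle in a convex trap to simulate a nonconvex potential in any number of variables. It also shows that the lowest magnetic eigenvalue violates the Brunn--Minkowski inequality in $\R^3$, and can be degenerate on a convex domain in $\R^5$.
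\end{abstract}

\tableofcontents

\section*{Part I: Introduction and results}
\addcontentsline{toc}{section}{Part I: Introduction and results}

\section{Introduction}

Few structural assumptions are known to make the ground energy of a many-body Hamiltonian efficiently computable. Convexity is one of them. Lee~\cite{Lee25} gave a quantum algorithm for $-\Delta+V$ with a convex potential $V$, under growth and smoothness conditions. As an application, the lowest frequency of a drum shaped like an $n$-dimensional polytope can be found in polynomial time. Lee also observed that the energy of these operators is convex under translations in phase space, named this property Weyl convexity, and asked for an algorithm that minimizes any Weyl-convex Hamiltonian.

In this work, we show that already the following Weyl-convex operator is intractable, unless $\mathrm{BQP}=\mathrm{QMA}$:
\begin{align}\label{eq:op}
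-\Delta_A\ :=\ -\partial_1^2-(\partial_2-ix_1)^2-\partial_3^2-\dots-\partial_n^2 .
\end{align}
Here $A(x)=(0,x_1,0,\dots,0)$. Physically, $(x_1,x_2)$ is the position of one charged particle in a uniform magnetic field, and all other coordinates are neutral. The field has rank two, the least possible for a nonzero field, and it does not depend on the input. We prove that the drum problem for $-\Delta_A$ is QMA-complete, for the same class of polytopes and the same inverse-polynomial accuracy as in Lee's theorem. For convex bodies given by a membership oracle we prove an unconditional lower bound. Once the radius and the inverse accuracy exceed a fixed polynomial in $n$, it matches exhaustive search over a grid up to the constant in the exponent.

The proof starts from the reason why convexity helps at zero field. By a theorem of Brascamp and Lieb~\cite{BL76}, if $V(x,y)$ is jointly convex, then the ground energy of $-\Delta_y+V(x,y)$ is a convex function of $x$. Thus eliminating a fast particle never creates a nonconvex potential for the slow ones. We show that this fails in a magnetic field. We construct a convex planar trap whose ground state consists of a main body and $2n$ faint islands, separated by valleys in which the wavefunction is far smaller still. A slow coordinate that shifts the potential on an island gains energy at second order. Joint convexity requires a compensating term, but only in the surrounding valley, where it costs almost nothing. One trap therefore produces a concave potential in $n$ coordinates at once, and every smooth potential on a box is the sum of such a potential and a convex one.

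The closest earlier hardness result is due to Zheng, Leng, Liu and Wu~\cite{ZLLW24}. They prove StoqMA-completeness for $-\Delta+V$ on a cube, with few-body potentials built from double wells. QMA-hardness in the continuum is known for electrons~\cite{SV09,OAI26}, using Fermi statistics, spin, and potentials with many wells. Our instances have no potential, spin or statistics, and their domain is convex. On the algorithmic side, Lee's work was preceded by that of Papageorgiou and Petras~\cite{PP14}; both rely on the Fundamental Gap Theorem~\cite{AC11}.

Other related works concern magnetic spectra. On a planar domain in a strong field, the lowest eigenvalues are exponentially close together~\cite{BLRS21}. So the Fundamental Gap Theorem was known not to extend, although this says nothing about computational hardness. Exactly degenerate magnetic ground states have been constructed for double-well potentials~\cite{FSW25,BFG26}. We know of no earlier example on a convex domain.

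Several of our tools are borrowed. Second-order gadgets with a mediator come from~\cite{KKR06,OT08,BH17}. One ancilla carries all the signs of a Hamiltonian in~\cite{JGL10,NHES20}, and we realize that idea with a Berry phase~\cite{Ber84}. We bind a charged particle to a heavy one using magnetic translations, as in~\cite{AHS78}. We turn potentials into walls as in the theory of thin domains~\cite{FS09}. The main new ingredient is the convex trap with islands.

\section{Problem formulation and results}

\subsection{The magnetic drum problem}

Domains are bounded open sets, and $B_r$ is the open Euclidean ball of radius $r$ about the origin. We write $\lambda_0(H)$ for the lowest eigenvalue of an operator $H$, and $\lambda_0(\Omega)$ for the lowest eigenvalue of \eqref{eq:op} on $\Omega$ with the Dirichlet boundary condition.

\begin{problem}[Magnetic drum]\label{prob:drum}
The input consists of a polytope $\Omega\subset\R^n$ given by rational linear inequalities, a rational number $t$, and integers $R$ and $1/\epsilon$ in unary, with $B_1\subset\Omega\subset B_R$. Decide whether $\lambda_0(\Omega)\le t$ or $\lambda_0(\Omega)\ge t+\epsilon$, promised that one of these holds.
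\end{problem}

With $-\Delta$ in place of $-\Delta_A$, this problem is in BQP~\cite[Theorem~2]{Lee25}.

\begin{theorem}[main]\label{thm:main}
Problem~\ref{prob:drum} is QMA-complete. It remains so if $(1-1/n)\mathcal B\subset\Omega\subset\mathcal B$ for an axis-parallel box $\mathcal B$ centered at the origin.
\end{theorem}

\begin{theorem}\label{thm:query}
There are constants $c,C>0$ such that the following holds for all $n\ge4$ and $R\ge n^C$. Suppose a convex domain $B_1\subset\Omega\subset B_R$ in $\R^n$ is given by a membership oracle. Estimating $\lambda_0(\Omega)$ within $1/R$, with probability $\ge2/3$, requires at least $R^{cn}$ quantum queries in the worst case. It can be done with $R^{Cn}$ classical queries.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:pf-main} and~\ref{sec:pf-query}.
\end{proof}

\subsection{Simulation of nonconvex potentials}

Both lower bounds come from a general simulation theorem.

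\begin{definition}[Instance]
An \textbf{instance of size $N\ge2$} consists of:
\begin{enumerate}
\item a box $\cX=\prod_{j=1}^n(-r_j,r_j)$, where $n,r_j\in\{1,\dots,N\}$;
\item a bit $\iota\in\{0,1\}$, with $n\ge2$ if $\iota=1$;
\item a real potential $U=\sum_lU_l$ with at most $N$ terms, each of class $C^2$ and satisfying $|U_l|,|\nabla U_l|,\|\nabla^2U_l\|\le N$ on $\overline\cX$.
\end{enumerate}
Its Hamiltonian is $H_U:=-\Delta_{\iota A}+U$ on $\cX$, with the Dirichlet boundary condition. The instance is \textbf{local} if each $U_l$ depends on at most $22$ specified coordinates and can be evaluated within $\delta$ in time $\poly(N/\delta)$.
\end{definition}

No convexity is assumed of $U$. Any constant could replace $22$.

\begin{theorem}\label{thm:sim}
For every instance of size $N$ and every $\epsilon\in(0,1)$, there are numbers $1\le R,\Theta\le\poly(N/\epsilon)$, a number $\mu$, and a convex domain $B_1\subset\Omega\subset B_R$ in $\R^{n+3}$ such that
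\begin{align}\label{eq:sim}
\big|\,\Theta\,(\lambda_0(\Omega)-\mu)-\lambda_0(H_U)\,\big|\le\epsilon .
\end{align}
For a local instance, $\Omega$ can instead be taken to be a polytope of dimension $O(N)$, with $\Omega,R,\Theta,\mu$ computable in time $\poly(N/\epsilon)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-sim}.
\end{proof}

The degrees of our polynomials are large, and we do not optimize them.

\subsection{Examples in low dimension}

At zero field, the lowest eigenvalue of a convex domain is simple, and it is convex under Minkowski combinations~\cite{BL76}. Both properties fail for \eqref{eq:op}.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item There are convex domains $\Omega_-,\Omega_+\subset\R^3$ with
\[
\lambda_0\big(\tfrac12\Omega_-+\tfrac12\Omega_+\big)>\max\{\lambda_0(\Omega_-),\lambda_0(\Omega_+)\}.
\]
\item There is a convex domain $\Omega\subset\R^5$ for which $\lambda_0(\Omega)$ has multiplicity at least two.
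\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-low}.
\end{proof}

\section{Reductions}

We first describe the planar trap, which we call the mediator, and then the drum built from it. The mediator has coordinates $y=(y_1,y_2)$, and we write $\cD:=-\Delta_A-1$ on $L^2(\R^2_y)$.

\subsection{The mediator}\label{sec:med}

Given $n\ge1$, let $L^2:=C_1\log(2n)$ for a large universal constant $C_1$, and set
\[
\omega:=(5nL^2)^{-2},\qquad \tau:=e^{-L^2/3},\qquad \kappa:=e^{-L^2/1000},\qquad \sigma:=\tau^2\kappa .
\]
All four numbers are at least $1/\poly(n)$. For $j\in[n]$ and $q\in\R$, define
\[
q_j:=5L^2\Big(j-\frac{n+1}2\Big),\qquad b_j(q):=e^{-(q-q_j)^2/(2L^2)}e^{iLq},\qquad \theta(q):=\sum_{j\in[n]}\big(b_j(q)+b_j(-q)\big).
\]
The function $\theta$ is even. It is also real, because $b_j(-q)=\overline{b_{n+1-j}(q)}$. Let $w_0:=\tau(\theta''-2\omega q\theta')$, and define $w$ by its Fourier transform, $\widehat w(k):=e^{k^2/4}\widehat{w_0}(k)$. The trap is
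\[
v(y):=y_1^2+\omega^2y_2^2+w(y_2).
\]

The islands will lie in the rectangles $\pm\mathcal R_j$, where
\[
\mathcal R_j:=\{y:\ |y_1-L|\le L/20,\ |y_2-q_j|\le L^2\}.
\]
Let $\beta_j:\R^2\to[0,1]$ be a translated and dilated copy of a fixed smooth bump, equal to $1$ on $\mathcal R_j$ and supported in the concentric rectangle of twice the size. Put
\[
f_j(y):=\beta_j(y)-\beta_j(-y),\qquad g_j:=n\omega^{-2}|\nabla f_j|^2 .
\]
The derivatives of $f_j$ up to order three are bounded by a universal constant.

For a parameter $\Gamma\ge\tau^{-4}$, let $E$ and $\psi$ be the ground energy and the normalized ground state of $\Gamma\cD+v$, and put $h:=\Gamma\cD+v-E$. We will need the numbers
\[
\bar g_j:=\langle\psi|g_j\psi\rangle,\qquad \chi_{jk}:=\Re\langle f_j\psi|h^{-1}f_k\psi\rangle,\qquad c_K:=\|\partial_2\psi\|^2+\|(y_2+i\partial_1)\psi\|^2 ,
\]
where $h^{-1}$ is the inverse on $\psi^\perp$. Lemma~\ref{lem:med} shows that they are well defined.

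\subsection{From an instance to a drum}

\begin{reduction}\label{red}
Given an instance of size $N$ in dimension $n$, and parameters $\Lambda,\Gamma$:
\begin{enumerate}
\item Put $a^2:=(N^2+2)/\sigma$, $\Theta:=\Lambda\Gamma$, and
\begin{align*}
F(x,y)&:=a\sum_jx_jf_j(y),\qquad G(x,y):=a^2\sum_jx_j^2\big(g_j(y)-\bar g_j\big)+a^2x^T\chi x,\\
W(x,y)&:=\Lambda\big(v(y)-E\big)+\sqrt\Lambda\,F(x,y)+G(x,y)+U(x)-\iota c_K .
\end{align*}
\item Put $V:=W$ if $\iota=0$, and $V(x,y):=W\big(x,y-(x_1,x_2)\big)$ if $\iota=1$.
\item Write $V+c_*=V_1+\dots+V_m$, with a constant $c_*$ and nonnegative convex functions $V_l$. Output $\mu:=m+1+c_*/\Theta$ and
\begin{align}\label{eq:drum}
\Omega:=\Big\{(y,\sqrt\Theta\,x,z):\ \|y\|_\infty<\Theta^{1/3},\ x\in\cX,\ |z_l|<\frac\pi2\Big(1-\frac{V_l(x,y)}{2\Theta}\Big)\ \forall l\in[m]\Big\}.
\end{align}
\end{enumerate}
\end{reduction}

The field acts on the first two coordinates of $\Omega$, which are those of the mediator.

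\section*{Part II: Proving Theorems~\ref{thm:main}--\ref{thm:low}}
\addcontentsline{toc}{section}{Part II: Proving Theorems~\ref{thm:main}--\ref{thm:low}}

\section{Preliminaries}

We write $p_j:=-i\partial_j$ and $\nabla_A:=\nabla-iA$. The quadratic form of $H$ at $\phi$, without normalization, is $H(\phi)$. The letter $C$ denotes universal constants, and $\poly$ denotes polynomials with universal coefficients. Both may change from line to line.

\subsection{Landau levels}

On $L^2(\R^2_y)$, let
\[
\pi_1:=p_1,\qquad\pi_2:=p_2-y_1,\qquad Q:=y_2-\pi_1,\qquad P:=y_1+\pi_2 .
\]
Then $(\pi_1,\pi_2)$ and $(Q,P)$ are commuting canonical pairs, and $c_K=\|P\psi\|^2+\|Q\psi\|^2$. We use the following standard facts.

\begin{itemize}
\item The operator $\cD=\pi_1^2+\pi_2^2-1=(\pi_1+i\pi_2)^\dagger(\pi_1+i\pi_2)$ has spectrum $\{0,2,4,\dots\}$. Polynomials in $\pi_1,\pi_2$ are bounded on its kernel.
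\item The kernel, called the \textbf{lowest Landau level}, is the range of the isometry $J:L^2(\R)\to L^2(\R^2)$,
\[
J\phi(y):=\frac{\pi^{-1/4}}{\sqrt{2\pi}}\int\widehat\phi(k)\,e^{iky_2-(y_1-k)^2/2}\,dk=\frac{\pi^{-1/4}}{\sqrt{2\pi}}\int\phi(q)\,e^{iy_1(y_2-q)-(y_2-q)^2/2}\,dq .
\]
It preserves parity, and it intertwines $q,-i\partial_q$ with $Q,P$.
\item Let $\gamma(t):=\pi^{-1/2}e^{-t^2}$. By Plancherel's theorem, the marginals of $|J\phi|^2$ are
\begin{align}\label{eq:marg}
|\widehat\phi|^2*\gamma\quad\text{in }y_1,\qquad\qquad|\phi|^2*\gamma\quad\text{in }y_2 .
\end{align}
\end{itemize}
The function $w$ was defined so that $w*\gamma=w_0$.

\subsection{Dependence on the domain}

The eigenvalue $\lambda_0(\Omega)$ can only decrease when $\Omega$ grows. It is also stable under small changes of a convex domain.

\begin{lemma}\label{lem:dil}
Let $B_1\subset\Omega\subset B_R$ be convex in $\R^n$. Then $\lambda_0(\Omega)\le Cn^2$, and for $|\delta|\le1/2$,
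\[
|\lambda_0((1+\delta)\Omega)-\lambda_0(\Omega)|\le\poly(n,R)\,|\delta| .
\]
The same bound holds for two such domains at Hausdorff distance less than $|\delta|$.
\end{lemma}

\begin{proof}
For the first claim, use a product of cosines on the cube inscribed in $B_1$. Dilating back to $\Omega$ turns the form into $(1+\delta)^{-2}\|(p-(1+\delta)^2A)\phi\|^2$. Since $|A|\le R$, this changes $\sqrt{\lambda_0}$ by at most $C(n+R)|\delta|$. For the last claim, note that $\Omega+|\delta|B_1\subset(1+|\delta|)\Omega$.
\end{proof}

\section{Proof outline and techniques}

The hardness proof passes through four operators:
\[
H_0\ \longrightarrow\ H_U\ \longrightarrow\ \widetilde H:=-\Delta_x+\Theta\cD+V(x,y)\ \longrightarrow\ -\Delta_A\text{ on }\Omega .
\]
Here $H_0$ acts on qubits, and $H_U$ has one charged particle and a nonconvex potential. The operator $\widetilde H$ has one charged particle and a convex potential; it acts on $\cX\times\R^2$ with the Dirichlet boundary condition. We state the estimates for the three arrows here and prove them in the appendices.

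\subsection{Response of the mediator}

The matrix $\chi$ measures the energy gained from the islands, and $\bar g_j$ measures the price of convexity. The central fact is that the gain is larger.

\begin{lemma}[Mediator]\label{lem:med}
If $C_1$ is large enough, the following hold for all $n\ge1$ and $\Gamma\ge\tau^{-4}$.
\begin{enumerate}
\item We have $|w|\le1$ and $\omega^2I\preceq\nabla^2v\preceq2I$.
\item We have $0\le E\le1$. The ground state $\psi$ is unique and even, and $h\succeq\omega$ on $\psi^\perp$.
\item We have $\chi\succeq2\sigma I$, and $\bar g_j\le\sigma$ for every $j$.
\item The numbers $E,\bar g_j,\chi_{jk},c_K$ can be computed within $\delta$ in time $\poly(n,\Gamma,1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:med}.
\end{proof}

The choice of $\tau$ comes from two competing requirements. Islands of amplitude $\tau$ at $y_1=\pm L$ need a ripple of size about $\tau e^{L^2/4}$ in the trap, so convexity asks for $\tau\ll e^{-L^2/4}$. The islands stand above the tail of the main body when $\tau\gg e^{-L^2/2}$. There is room between the two exponents.

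\subsection{Eliminating the mediator}

When $\Lambda$ is large, the mediator stays close to its ground state. The terms $F$ and $G$ then cancel at second order, and only $U$ remains. If $\iota=1$, the trap follows $(x_1,x_2)$, and these two coordinates inherit the charge of the mediator.

\begin{lemma}[Elimination]\label{lem:elim}
Let $\Lambda\ge\poly(N)$ and $\Gamma\ge\tau^{-4}$. The following hold with polynomials that do not depend on $\Gamma$.
\begin{enumerate}
\item Let $S_l$ be the set of coordinates on which $U_l$ depends. Then
\[
W=\sum_{j\in[n]}W_j(x_j,y)+\sum_l\big(U_l+N|x_{S_l}|^2\big)+x^TMx-\Lambda E-\iota c_K,
\]
where $M\succeq I$ and $W_j:=\frac\Lambda nv+\sqrt\Lambda\,ax_jf_j+a^2x_j^2g_j+x_j^2$. Every summand is convex on $\cX\times\R^2$. In particular, $V$ is convex.
\item We have $|\lambda_0(\widetilde H)-\lambda_0(H_U)|\le\poly(N)/\sqrt\Lambda$. If $U$ is even, then $V$ is even in $(x,y)$, and the bound holds separately for the restrictions to even and to odd functions.
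\item If $\iota=0$, then $|\lambda_0(\Theta\cD+V(x,\cdot))-U(x)|\le\poly(N)/\sqrt\Lambda$ for every $x\in\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:elim}.
\end{proof}

\subsection{Potentials and walls}

\begin{lemma}[From potentials to walls]\label{lem:wall}
Let $V=V_1+\dots+V_m$ be any sum of nonnegative convex functions on $\cX\times\R^2$, where $n=0$ is allowed. Suppose that $m,n,r_j\le N'$ and
\[
V_l\le N'(1+|y|)^2,\qquad|\nabla V_l|\le N'(1+|y|),\qquad|y|^2\le N'(1+V).
\]
If $\Theta\ge\poly(N')$, then the domain \eqref{eq:drum} is convex, contains $B_1$, and satisfies
\[
0\le\Theta\big(\lambda_0(\Omega)-m-1\big)-\lambda_0(\widetilde H)\le\poly(N')\,\Theta^{-1/6}.
\]
If every $V_l$ is even, this holds separately for functions that are even and odd in $(x,y)$.
\end{lemma}

\begin{lemma}[From walls to potentials]\label{lem:pen}
Let $\Omega=\{x:a_j\cdot x<1\ \forall j\in[m]\}$ satisfy $B_1\subset\Omega\subset B_R$, and let $\Phi(x):=\sum_j(a_j\cdot x-1)_+$. Consider $-\Delta_A+\nu\Phi$ on $\R^n$, or on $(-R,R)^n$ with the Dirichlet boundary condition. If $\nu\ge\poly(n,m,R,1/\epsilon)$, its lowest eigenvalue is within $\epsilon$ of $\lambda_0(\Omega)$.
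\end{lemma}

\begin{proof}
See Appendix~\ref{app:wall} for both lemmas.
\end{proof}

\subsection{Qubits from one charged particle}

We reduce from the following problem, in which $\mathsf X,\mathsf Z$ are Pauli matrices.

\begin{theorem}[{special case of \cite[Theorem~3]{PM17}}]\label{thm:PM}
It is QMA-complete to estimate, within an inverse polynomial, the lowest eigenvalue of
\[
H_0=\sum_{\{j,k\}}t_{jk}(\mathsf X_j\mathsf Z_k+\mathsf Z_j\mathsf X_k),\qquad t_{jk}\in[-1,1],
\]
where the sum runs over the edges of a square lattice.
\end{theorem}

We encode each qubit in a neutral double well, as in~\cite{ZLLW24}. Whenever a qubit tunnels, it drags the charged particle around a loop. The flux through the loop sets the sign of the tunneling amplitude, and the Dirichlet energy of the loop sets its modulus. Two qubits rarely tunnel together, so they can all share one charged particle.

\begin{lemma}[Encoding]\label{lem:enc}
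Given $H_0$ on $n$ qubits and $\epsilon\in(0,1)$, one can compute in time $\poly(n/\epsilon)$ a local instance with $\iota=1$ and size $\poly(n/\epsilon)$, and numbers $\mu'$ and $1\le\Theta'\le\poly(n/\epsilon)$, such that
\[
\big|\,\Theta'(\lambda_0(H_U)-\mu')-\lambda_0(H_0)\,\big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:enc}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:low}}

\subsection{Proof of Theorem~\ref{thm:sim}}\label{sec:pf-sim}

\paragraph{Step 1:} construct a convex domain.
Choose $\Lambda=\poly(N/\epsilon)$ so that the errors in Lemma~\ref{lem:elim} are at most $\epsilon/4$. The numbers $E,\bar g_j,\chi_{jk},c_K$ are bounded by $\poly(n)$ uniformly in $\Gamma$, by Lemma~\ref{lem:med} and \eqref{eq:K} below. Hence there is $c_*=\poly(N,\Lambda)$ such that $V_1:=V+c_*$ satisfies the hypotheses of Lemma~\ref{lem:wall}, with $m=1$ and $N'=\poly(N,\Lambda)$ independent of $\Gamma$. Now choose $\Gamma=\poly(N/\epsilon)$ so that the error in that lemma is at most $\epsilon/4$. This proves \eqref{eq:sim}, and \eqref{eq:drum} gives $R\le\poly(N/\epsilon)$.

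The parameters $a,\Lambda,\Gamma,c_*,\mu$ depend only on $N,n,\epsilon$. The potential $U$ enters only through the summand $U(x)$ of $V$. We use this in Sections~\ref{sec:pf-query} and~\ref{sec:pf-low}.

\paragraph{Step 2:} construct a polytope for a local instance.
Use the decomposition in Lemma~\ref{lem:elim}(1), followed by the linear substitution of Reduction~\ref{red}. By Lemma~\ref{lem:med}(4), we can replace $M$ and the constant term by rational approximations, keeping $M$ positive definite and changing $V$ uniformly by at most $\epsilon/4$. Gaussian elimination writes $x^TMx$ as a positive combination of $n$ squares of linear forms.

After adding constants, we have $m\le3N$ nonnegative convex terms $V_l$. Each is a function of at most $22$ coordinates or of one linear form. Apply Lemma~\ref{lem:wall} as in Step~1. The bound $N'$ is again independent of $\Gamma$, so $\Gamma$ can be fixed before the approximations are computed.

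On the bounded set $\cX\times(-\Theta^{1/3},\Theta^{1/3})^2$, each $V_l$ has polynomially bounded first and second derivatives. Replace it by the maximum of $0$ and its tangent planes, with rounded coefficients, at the points of a grid in the variables on which it depends. Uniform error $\delta$ requires only $\poly(N/(\epsilon\delta))$ planes. Then \eqref{eq:drum} becomes a polytope and moves by $O(\delta)$ in Hausdorff distance. We may take $\Theta$ to be the sixth power of an integer and round $\pi/2$, so that all inequalities are rational. By Lemma~\ref{lem:dil}, an inverse-polynomial $\delta$ changes $\Theta\lambda_0(\Omega)$ by at most $\epsilon/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\paragraph{Step 1:} show hardness.
Compose Theorem~\ref{thm:PM}, Lemma~\ref{lem:enc} and Theorem~\ref{thm:sim}, choosing each error to be a small fraction of the current promise gap. In \eqref{eq:drum} we have $0\le V_l/\Theta\le\poly(N')\Theta^{-1/3}$, and the dimension does not depend on $\Gamma$. A polynomially large $\Gamma$ therefore makes $\Omega$ as close to a box as claimed.

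\paragraph{Step 2:} discretize a given drum.
Write $\Omega$ as in Lemma~\ref{lem:pen}, and note that $|a_j|\le1$. It suffices to verify the ground energy of $H:=-\Delta_A+\nu\Phi$ on $(-R,R)^n$, where $\nu$ is polynomially bounded.

The ground state $\phi$ of $H$ has $\|\nabla\phi\|\le\poly$, so the eigenvalue equation gives $\|\Delta\phi\|\le\poly$. Let $\mathcal S\cong(\mathbb C^D)^{\otimes n}$ be spanned by products of the first $D$ Dirichlet sine modes in each coordinate. The projection of $\phi$ onto $\mathcal S$ is within $\poly/D$ of $\phi$ in the $H^1$ norm. Hence the lowest eigenvalue of the compression of $H$ to $\mathcal S$ lies in $[\lambda_0(H),\lambda_0(H)+\poly/D]$, and a polynomial $D$ suffices.

\paragraph{Step 3:} verify the energy.
Approximate $(s-1)_+$ uniformly on $|s|\le R\sqrt n$ by a Fej\'er sum of a Lipschitz periodic extension. Inverse-polynomial error requires polynomially many terms. This expresses $\Phi$ as a combination of plane waves, and the compression of a plane wave is a tensor product of $D\times D$ contractions. The kinetic part is a sum of $O(n)$ tensor products of matrices of polynomial norm.

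Up to a small error, the compression of $H$ is thus a combination of polynomially many tensor products of contractions, with polynomially bounded coefficients and efficiently computable entries. Each contraction is a block of a $2D\times2D$ unitary. Given a witness in $\mathcal S$, the verifier samples a term with probability proportional to the modulus of its coefficient and runs the Hadamard test. The acceptance probability is an affine function of the energy with inverse-polynomial slope. So the problem is in QMA. \qed

\subsection{Proof of Theorem~\ref{thm:query}}\label{sec:pf-query}

Let $d:=n-3\ge n/4$, $\iota:=0$ and $\cX:=(-k,k)^d$. Divide $\cX$ into $k^d$ cubes of side $2$. For each cube $s$, let $\eta_s$ be a product of fixed bumps, supported in $s$ and equal to $1$ on the concentric unit cube. Define
\[
U_\emptyset:=\pi^2d+1,\qquad U_s:=(\pi^2d+1)(1-\eta_s).
\]
Then $\lambda_0(H_{U_\emptyset})\ge\pi^2d+1$, while a trial function on the unit cube gives $\lambda_0(H_{U_s})\le\pi^2d$.

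These instances have size $\poly(nk)$. Step~1 of Section~\ref{sec:pf-sim}, with $\epsilon=1/4$ and common parameters, gives convex domains $\Omega_\emptyset,\Omega_s\subset\R^n$ with
\[
\lambda_0(\Omega_\emptyset)-\lambda_0(\Omega_s)\ge1/(2\Theta).
\]
Their radii and $5\Theta$ are at most $(nk)^{C_0}$ for a universal $C_0$. Take $k:=\lfloor R^{1/(2C_0)}\rfloor$ and $C\ge2C_0$. Then the domains lie in $B_R$, and an estimate within $1/R$ distinguishes $\Omega_\emptyset$ from every $\Omega_s$.

To decide whether $(y,\sqrt\Theta x,z)$ lies in the domain, we only need to know whether the cube containing $x$ is the marked one. Hence a membership query can be simulated with two queries to an unstructured search oracle on $k^d$ items. By~\cite{BBBV97}, the number of queries is at least a constant times $k^{d/2}$. This is at least $R^{cn}$ when $C$ is large.

For the upper bound, query all points of $[-R,R]^n$ on a grid of spacing $\delta$. The convex hull of the accepted points lies between $(1-2\sqrt n\,\delta)\Omega$ and $\Omega$. By Lemma~\ref{lem:dil}, $\delta=1/\poly(R)$ suffices. \qed

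\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:pf-low}

\paragraph{Step 1:} prove the first claim.
Take $n=1$, $\iota=0$, $\cX=(-2,2)$, $U(x)=-x^2$ and $\epsilon=1/4$. Let $\Omega\subset\R^4$ be the convex domain from Step~1 of Section~\ref{sec:pf-sim}, and consider its slices $\Omega_x:=\{(y,z):(y,\sqrt\Theta x,z)\in\Omega\}$. Lemma~\ref{lem:elim}(3) and the case $n=0$ of Lemma~\ref{lem:wall} give
\[
|\Theta(\lambda_0(\Omega_x)-\mu)+x^2|\le1/4 .
\]
So $\lambda_0(\Omega_0)>\lambda_0(\Omega_{\pm1})$. Convexity gives $\frac12\Omega_{-1}+\frac12\Omega_1\subset\Omega_0$, and the claim follows from domain monotonicity.

\paragraph{Step 2:} find planar potentials with ground states of either parity.
The even gauge factor $e^{ix_1x_2/2}$ makes $-\Delta_A$ on $\R^2$ rotationally symmetric. At angular momentum $k$, which has parity $(-1)^k$, it becomes
\[
-\partial_r^2-r^{-1}\partial_r+(k/r-r/2)^2 .
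\]
On the annulus $0.3<r<0.5$, the last term is strictly smallest for $k=0$. On the annulus $1.3<r<1.5$, it is strictly smallest for $k=1$. So the even functions have strictly lower minimum energy on the first annulus, and the odd functions on the second.

Let $\cX=(-2,2)^2$. Let $U^0,U^1$ be large multiples of smooth, even, nonnegative functions that vanish exactly on the respective closed annuli. By monotone convergence of forms, the same strict inequalities hold for $H_{U^0}$ and $H_{U^1}$ with $\iota=1$.

\paragraph{Step 3:} force a crossing.
Apply Step~1 of Section~\ref{sec:pf-sim} to $(1-t)U^0+tU^1$ for $t\in[0,1]$, with common parameters and a small $\epsilon$. We obtain a continuous family of convex domains in $\R^5$, invariant under $(y,x,z)\mapsto(-y,-x,z)$. Their lowest even and lowest odd eigenvalues are continuous in $t$, by the dilation argument of Lemma~\ref{lem:dil}. By the parity statements in Lemmas~\ref{lem:elim} and~\ref{lem:wall}, their order at $t=1$ is the reverse of their order at $t=0$. Hence they coincide at some $t$. \qed

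\section{Discussion: Weyl convexity}

Following~\cite{Lee25}, a Hamiltonian is Weyl-convex if, for each fixed state $\phi$, the energy of $e^{ib\cdot x}\phi(x+a)$ is a convex function of $(a,b)\in\R^{2n}$.

\begin{corollary}
Estimating the ground energy of a Weyl-convex Hamiltonian on $\R^n$ within an inverse polynomial is QMA-hard. This holds already for $-\Delta_A+V$, where $V\ge0$ is smooth, convex and efficiently computable, has a polynomially bounded gradient, and tends to infinity.
\end{corollary}

\begin{proof}
A translation in phase space adds a linear function of $(a,b)$ to each operator $p_j-A_j(x)$, and replaces $V(x)$ by $V(x-a)$. So $-\Delta_A+V$ is Weyl-convex for every convex $V$. Hardness follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:pen}, after replacing $s_+$ by a smooth convex function uniformly close to it.
\end{proof}

This answers the question in~\cite[Section~8]{Lee25} about general Weyl-convex objectives in the negative, unless $\mathrm{BQP}=\mathrm{QMA}$. The potentials are sums of barriers, of the kind that Lee's drum algorithm handles at zero field.

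\section{Future directions}

\paragraph{Small flux.}
The planar cross-sections of our drums carry polynomially many flux quanta, and the mediator uses this room for its islands. How does the complexity depend on the flux when it is much smaller?

\paragraph{Coarser accuracy.}
Our reductions need a small inverse-polynomial error. We do not know whether the magnetic drum problem is hard at constant relative error.

\paragraph{Lower dimensions.}
We do not know whether the first part of Theorem~\ref{thm:low} holds in the plane, or whether the second holds below dimension five.

\appendix

\section{Omitted proofs: the mediator}\label{app:med}

\begin{proof}[Proof of Lemma~\ref{lem:med}]
Write $O^*(t)$ for a number or vector of size at most $C(nL)^Ct$, where $C$ does not depend on $C_1$ or $\Gamma$. Note that $\omega^{-1}=O^*(1)$. As $C_1\to\infty$, any $O^*(\kappa)$ term tends to zero uniformly in $n$. We use this finitely many times.

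\paragraph{Step 1:} show that $v$ is convex.
The function $\widehat{w_0}(k)$ is a sum of $2n$ terms, each bounded by $O^*(\tau)(1+s^2)e^{-L^2s^2/2}$, where $k=\pm L+s$. For $L\ge2$ we have $k^2/4\le L^2/4+1+L^2s^2/4$. Fourier inversion gives
\[
\|w\|_\infty+\|w''\|_\infty=O^*(\tau e^{L^2/4})=O^*(e^{-L^2/12})\le\omega^2 .
\]
This proves (1).

\paragraph{Step 2:} solve the problem in the lowest Landau level.
Let $h_0:=-\partial_q^2+\omega^2q^2-\omega$. Its eigenvalues are $0,2\omega,\dots$, and its ground state is $\phi_0:=(\omega/\pi)^{1/4}e^{-\omega q^2/2}$. By \eqref{eq:marg},
\[
T:=J^\dagger vJ=h_0+w_0+t_0,\qquad t_0:=\omega+(1+\omega^2)/2 .
\]
Since $\|w_0\|_\infty=O^*(\tau)$, the two lowest eigenvalues of $T$ are $t_0+O^*(\tau)$ and $t_0+2\omega+O^*(\tau)$.

Put $\phi_1:=(1+\tau\theta)\phi_0$. The definition of $w_0$ gives $h_0(\tau\theta\phi_0)=-w_0\phi_0$, so
\[
(T-t_0)\phi_1=\tau w_0\theta\phi_0=O^*(\tau^2).
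\]
Hence the component of $\phi_1$ orthogonal to the ground state $\phi_*$ of $T$ is $O^*(\tau^2)$.

\paragraph{Step 3:} restore the higher Landau levels.
Substitute $y_1=P-\pi_2$ and $y_2=Q+\pi_1$ into the quadratic part of $v$. The term $P^2+\omega^2Q^2$ preserves the lowest Landau level, and the rest of $v$ is
\[
-2P\pi_2+\pi_2^2+\omega^2(2Q\pi_1+\pi_1^2)+w(y_2).
\]
Since $T\succeq-\partial_q^2+\omega^2q^2+1/4$, we get $\|(1-JJ^\dagger)vJ\phi\|^2\le C\,T(\phi)$. For $\Psi'$ orthogonal to the range of $J$, it follows that
\begin{align*}
(\Gamma\cD+v)(J\phi+\Psi')&\ge T(\phi)-2\sqrt{C\,T(\phi)}\,\|\Psi'\|+(2\Gamma-1)\|\Psi'\|^2\\
&\ge(1-C/\Gamma)\,T(\phi)+(\Gamma-1)\|\Psi'\|^2 .
\end{align*}
By the min-max principle, the two lowest eigenvalues of $\Gamma\cD+v$ are within $C/\Gamma\le C\tau^4$ of those of $T$. So $E\in[0,1]$ and the gap is at least $\omega$.

Moreover $h(J\phi_*)\le C\tau^4$, so $J\phi_*$ is within $O^*(\tau^2)$ of $\psi$, for a suitable phase. Put $e_j:=J(b_j\phi_0)$ and $e_j'(y):=e_j(-y)$. With $c:=\|\phi_1\|\in[1/2,2]$, we obtain
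\begin{align}\label{eq:psi}
c\,\psi=J\phi_0+\tau\sum_j(e_j+e_j')+O^*(\tau^2).
\end{align}
The operator commutes with $y\mapsto-y$, so its unique ground state has a parity. It is even by \eqref{eq:psi}. This proves (2).

\paragraph{Step 4:} locate the islands.
A Gaussian integral and the bound $\omega q_j^2\le1/4$ give
\[
1\ge\|e_j\|^2=\Big(\frac{\omega L^2}{1+\omega L^2}\Big)^{1/2}\exp\Big(-\frac{\omega q_j^2}{1+\omega L^2}\Big)\ge\sqrt\omega .
\]
By \eqref{eq:marg}, both marginals of $|e_j|^2/\|e_j\|^2$ are normal. The variable $y_1$ has mean $L$ and variance at most $1/2+L^{-2}$. The variable $y_2$ has mean within $1$ of $q_j$ and variance at most $(L^2+1)/2$. Each leaves its side of $\mathcal R_j$ with probability at most $2e^{-L^2/500}$. Hence the norm of $e_j$ outside $\mathcal R_j$ is at most $2\kappa$.

Under $|J\phi_0|^2$, the variable $y_1$ is a centered normal with variance $(1+\omega)/2$. So the norm of $J\phi_0$ on $\{|y_1|\ge0.9L\}$ is at most $2e^{-0.4L^2}\le2\tau\kappa$.

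The $2n$ doubled rectangles are disjoint and lie in $\{|y_1|\ge0.9L\}$, and $\nabla f_j$ vanishes on every $\pm\mathcal R_k$. Therefore \eqref{eq:psi} gives
\begin{align}\label{eq:isl}
c\,f_j\psi=\tau(e_j-e_j')+O^*(\tau\kappa),\qquad\big\||\nabla f_j|\psi\big\|=O^*(\tau\kappa).
\end{align}

\paragraph{Step 5:} compare the price with the gain.
The second estimate in \eqref{eq:isl} gives $\bar g_j=O^*(\tau^2\kappa^2)\le\sigma$.

For a unit vector $x\in\R^n$, put $f:=\sum_jx_jf_j$ and $e:=\sum_jx_j(e_j-e_j')$. Step~4 gives $\|e\|^2\ge2\sqrt\omega-O^*(\kappa)$, and then \eqref{eq:isl} gives $|\langle e|f\psi\rangle|\ge\tau\sqrt\omega/2$. Since $e$ lies in the lowest Landau level, $h(e)\le\langle e|ve\rangle=O^*(1)$. The vector $f\psi$ is odd, hence orthogonal to $\psi$. By the Cauchy--Schwarz inequality,
\[
x^T\chi x=\langle f\psi|h^{-1}f\psi\rangle\ge\frac{|\langle e|f\psi\rangle|^2}{h(e)}\ge\frac{\tau^2}{C(nL)^C}\ge2\sigma .
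\]
This proves (3).

\paragraph{Step 6:} compute the constants.
In this step $\poly$ means $\poly(n,\Gamma)$. Let $\mathcal N:=-\Delta+|y|^2$ and $H_2:=-\Gamma\Delta_A+y_1^2+\omega^2y_2^2$. Then $\mathcal N/\poly\preceq H_2\preceq\poly\cdot\mathcal N$ and $\|h-H_2\|\le\poly$. Let $Z$ range over $y_1,y_2,p_1,p_2$. The double commutators $[Z,[Z,H_2]]$ and $[Z,[Z,\mathcal N]]$ are scalars, so
\[
\Re\langle\mathcal N\phi|H_2\phi\rangle\ge\sum_ZH_2(Z\phi)-\poly\|\phi\|^2\ge\|\mathcal N\phi\|^2/\poly-\poly\|\phi\|^2 .
\]
Thus $\|\mathcal N\phi\|\le\poly\cdot(\|h\phi\|+\|\phi\|)$. It follows that $\psi$ and $h^{-1}f_j\psi$ are within $\poly/\sqrt D$, in the form norm, of the span of the Hermite functions of degree at most $D$.

This span has dimension $O(D^2)$, and the relevant matrix entries are planar integrals of explicit functions. Because the gap is at least $\omega$, the Rayleigh--Ritz method on it approximates $E$, and $\psi$ in the form norm, within $\poly/\sqrt D$. This also yields $\bar g_j$ and $c_K$. Finally, we obtain $\chi$ by polarization from
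\[
\langle f\psi|h^{-1}f\psi\rangle=\max_{\phi\text{ odd}}\big(2\Re\langle\phi|f\psi\rangle-h(\phi)\big),
\]
with $\phi$ restricted to the same span. This proves (4).
\end{proof}

\section{Omitted proofs: eliminating the mediator}\label{app:elim}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Here $\poly$ means $\poly(N)$, and $\delta$ denotes any quantity of size at most $\poly/\sqrt\Lambda$.

\paragraph{Step 1:} show convexity.
The decomposition holds with
\[
x^TMx=a^2\Big(x^T\chi x-\sum_j\bar g_jx_j^2\Big)-|x|^2-N\sum_l|x_{S_l}|^2 .
\]
By Lemma~\ref{lem:med}(3), $M\succeq(a^2\sigma-1-N^2)I=I$. The functions $U_l+N|x_{S_l}|^2$ are convex because $\|\nabla^2U_l\|\le N$.

The second derivative of $W_j$ in a direction $(s,u)\in\R\times\R^2$ is at least
\[
\frac{\Lambda\omega^2}n|u|^2-2\sqrt\Lambda\,a|s||\nabla f_j||u|+2a^2g_js^2+2s^2-\poly\cdot\big(\sqrt\Lambda|u|^2+|s||u|\big).
\]
By the definition of $g_j$,
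\[
2\sqrt\Lambda\,a|s||\nabla f_j||u|\le\frac{\Lambda\omega^2}{2n}|u|^2+2a^2g_js^2 .
\]
What remains is nonnegative for $\Lambda\ge\poly$. This proves (1).

\paragraph{Step 2:} pass to the frame of the trap.
If $\iota=1$, write the wavefunction as $e^{ix_1(y_2-x_2)}\Psi(x,y-(x_1,x_2))$. This substitution is unitary, preserves parity, and leaves $\cD$ unchanged. It turns $p_{x_1}$ into $p_{x_1}+Q$, and $p_{x_2}$ into $p_{x_2}-x_1-P$.

Put $\Pi:=p_x-\iota A(x)$ and $K:=\iota(Q,-P,0,\dots,0)$. For both values of $\iota$, the form of $\widetilde H$ is now
\begin{align}\label{eq:form}
\Big[\|(\Pi+K)\Psi\|^2-\iota c_K\|\Psi\|^2\Big]+\Big[\Lambda h(\Psi)+\langle\Psi|(\sqrt\Lambda F+G)\Psi\rangle\Big]+\langle\Psi|U\Psi\rangle .
\end{align}
The operators $\Pi_j$ act on $x$ and the operators $K_j$ act on $y$. The vectors $K_j\psi$ and $F(x,\cdot)\psi$ are odd, hence orthogonal to $\psi$, and $\|K\psi\|^2=\iota c_K$. For each $x$,
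\[
\langle\psi|G\psi\rangle=\langle F\psi|h^{-1}F\psi\rangle=a^2x^T\chi x=:r(x).
\]
Since $\pi_1^2+\pi_2^2\preceq1+\Gamma\cD$ and $\omega^2|y|^2\le v+1$, we have, uniformly in $\Gamma$,
\begin{align}\label{eq:K}
\|P\phi\|^2+\|Q\phi\|^2\le\poly(n)\big(h(\phi)+\|\phi\|^2\big).
\end{align}

\paragraph{Step 3:} prove the upper bound.
Let $u$ be a normalized ground state of $H_U$, so that $|\lambda_0(H_U)|$ and $\|\Pi u\|$ are at most $\poly$. Put $\xi(x,\cdot):=h^{-1}F(x,\cdot)\psi$ and $\Psi:=u\,(\psi-\Lambda^{-1/2}\xi)$. The vector $\xi$ is linear in $x$. The gap of $h$ and \eqref{eq:K} give $\|u\xi\|,\|(\Pi+K)(u\xi)\|\le\poly$.

Since $\|(\Pi+K)(u\psi)\|^2=\|\Pi u\|^2+\iota c_K$, the first bracket in \eqref{eq:form} is $\|\Pi u\|^2+\delta$. The second is $\int(r-2r+r)|u|^2+\delta=\delta$. Thus \eqref{eq:form} equals $H_U(u)+\delta$, while $\|\Psi\|^2=1+\delta$.

\paragraph{Step 4:} prove the lower bound.
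Let $\Psi$ be a normalized minimizer of \eqref{eq:form}. Write $\Psi=u\psi+\Psi'$, with $\Psi'(x,\cdot)\perp\psi$ for all $x$. We have $|\langle\Psi|F\Psi\rangle|\le\poly\|\Psi'\|$, so Step~3 gives
\[
\|(\Pi+K)\Psi\|^2+\Lambda h(\Psi')\le\poly\cdot\big(1+\sqrt\Lambda\|\Psi'\|\big).
\]
Since $h(\Psi')\ge\omega\|\Psi'\|^2$, both sides are at most $\poly$. With \eqref{eq:K}, this shows that $\|\Psi'\|$ and $\|K\Psi'\|$ are of size $\delta$, and that $\|\Pi u\|\le\|\Pi\Psi\|\le\poly$.

Integrating by parts in $x$ and using $K_j\psi\perp\psi$, we get
\[
\langle\Pi_j\Psi|uK_j\psi\rangle=\langle\Psi'|(\Pi_ju)K_j\psi\rangle=\delta .
\]
So the first bracket in \eqref{eq:form} is $\|\Pi\Psi\|^2+\delta\ge\|\Pi u\|^2+\delta$. Since $\sqrt\Lambda\langle\Psi'|F\Psi'\rangle=\delta$, the second bracket is
\[
\Lambda h(\Psi')+2\sqrt\Lambda\,\Re\langle\Psi'|uF\psi\rangle+\int r|u|^2+\delta=h\big(\sqrt\Lambda\,\Psi'+u\xi\big)+\delta\ge\delta .
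\]
Thus \eqref{eq:form} is at least $H_U(u)+\delta$, while $\|u\|^2=1+\delta$.

The maps $u\mapsto\Psi$ in Step~3 and $\Psi\mapsto u$ in Step~4 preserve parity, so (2) follows. For (3), repeat both steps at a fixed $x$, with a scalar $u$ and without the first bracket.
\end{proof}

\section{Omitted proofs: potentials and walls}\label{app:wall}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Here $\poly$ means $\poly(N')$. The half-widths $d_l:=\frac\pi2(1-V_l/(2\Theta))$ are concave, so $\Omega$ is convex. For $\|y\|_\infty<\Theta^{1/3}$ we have
\[
V_l/\Theta\le\poly\cdot\Theta^{-1/3},\qquad|\nabla d_l|\le\poly\cdot\Theta^{-2/3}.
\]
In particular $d_l>1$, so $B_1\subset\Omega$. In the coordinates $(y,x,z)$,
\[
\Theta(-\Delta_A-m-1)=-\Delta_x+\Theta\cD+\Theta\sum_l(-\partial_{z_l}^2-1).
\]

On the interval $|z_l|<d_l$, we have $-\partial_{z_l}^2\succeq(1-V_l/(2\Theta))^{-2}\ge1+V_l/\Theta$. Applying the variational principle for $\widetilde H$ at each fixed $z$ gives the lower bound.

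For the upper bound, let $\Psi$ be a normalized ground state of $\widetilde H$. A trial function in the lowest Landau level shows that $\widetilde H(\Psi)\le\poly$, and hence $\||y|\Psi\|\le\poly$. Take an even cutoff $\beta(y)\in[0,1]$ that is supported in $\|y\|_\infty<\Theta^{1/3}$, equals $1$ on the square of half that size, and has $|\nabla\beta|\le C\Theta^{-1/3}$. By Markov's inequality,
\[
\|(1-\beta)\Psi\|\le\poly\cdot\Theta^{-1/3},\qquad\sqrt\Theta\,\big\||\nabla\beta|\Psi\big\|\le\poly\cdot\Theta^{-1/6}.
\]
The factorization of $\cD$ gives $\cD(\beta\Psi)^{1/2}\le\cD(\Psi)^{1/2}+\||\nabla\beta|\Psi\|$. The other terms of $\widetilde H$ do not increase under the cutoff. So $\Psi_1:=\beta\Psi/\|\beta\Psi\|$ has energy at most $\lambda_0(\widetilde H)+\poly\cdot\Theta^{-1/6}$.

On $\Omega$, use the trial function $\Psi_1\prod_ld_l^{-1/2}\cos(\pi z_l/(2d_l))$. Each factor of the product is real and normalized in $z_l$, so the cross terms in the kinetic energy vanish. The $x$ and $y$ derivatives of the factors contribute at most $C\Theta\sum_l\sup|\nabla d_l|^2\le\poly\cdot\Theta^{-1/3}$. The $z_l$ derivative contributes the potential
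\[
\Theta\big((1-V_l/(2\Theta))^{-2}-1\big)\le\big(1+\poly\cdot\Theta^{-1/3}\big)V_l .
\]
Since $\langle\Psi_1|V\Psi_1\rangle\le\poly$, the upper bound follows. If the $V_l$ are even, both arguments preserve parity in $(x,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Let $\lambda$ and $\phi$ be the ground energy and a normalized ground state of $H:=-\Delta_A+\nu\Phi$. Since $\Phi=0$ on $\Omega$, we have $\lambda\le\lambda_0(\Omega)\le Cn^2$.

Let $\beta:=\min\{1,(2-2\Phi/\delta)_+\}$. This function vanishes outside $(1+\delta)\Omega$, and $|\nabla\beta|\le2m/\delta$. It equals $1$ except on $\{\Phi>\delta/2\}$, where $|\phi|^2$ has mass at most $2\lambda/(\nu\delta)$. The eigenvalue equation gives $H(\beta\phi)=\lambda\|\beta\phi\|^2+\||\nabla\beta|\phi\|^2$. So for $\nu\delta\ge4\lambda$,
\[
\lambda_0((1+\delta)\Omega)\le\lambda+Cm^2n^2/(\nu\delta^3).
\]
Choose $\delta$ by Lemma~\ref{lem:dil}, and then choose $\nu$.
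\end{proof}

\section{Omitted proofs: encoding qubits}\label{app:enc}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
In this proof, $y\in\R^2$ denotes the charged coordinates of the instance and $x\in(-3,3)^n$ the neutral ones. Fix explicit real functions $\alpha_1,\alpha_2\in C_c^\infty(-1,1)$ with $\int\alpha_1\alpha_2'=1$, and a positive rational $c_0\le(2+\|\alpha_1'\|^2+\pi^2\|\alpha_2'\|^2)^{-1}$.

\paragraph{Step 1:} write $H_0$ as a form on the hypercube.
We have $\frac{c_0}4H_0=\sum_jt_j(\mathsf Z)\mathsf X_j$, where $t_j:\{\pm1\}^n\to[-c_0,c_0]$ depends on at most four signs, none of them the $j$-th. Put $\delta:=c_0\epsilon/(16n)$, and replace each value of $t_j$ of modulus below $\delta$ by $\delta$. The resulting operator $H_1$ differs from $\frac{c_0}4H_0$ by at most $c_0\epsilon/8$ in norm.

An edge $e$ of the hypercube in direction $j$ has endpoints $e_\pm$, whose $j$-th signs are $\pm1$. Write the value of $t_j$ on $e$ as $-c_ee^{i\varphi_e}$, with $c_e\in[\delta,c_0]$ and $\varphi_e\in\{0,\pi\}$. The form of $H_1+nc_0$ is
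\[
\mathcal E(u)=\sum_ec_e\big|u(e_+)-e^{i\varphi_e}u(e_-)\big|^2+\sum_sd(s)|u(s)|^2,\qquad d:=\sum_j(c_0-|t_j|)\ge0 .
\]
Let $\lambda\in[0,2nc_0]$ be its lowest eigenvalue. From now on $\poly$ means $\poly(n/\epsilon)$. For $\eta\le1/\poly$, we construct a local instance of size $\poly(n/(\epsilon\eta))$ with
\begin{align}\label{eq:goal}
|\lambda_0(H_U)-\eta\lambda|\le\eta^2\poly .
\end{align}
The lemma then follows with $\Theta':=4/(c_0\eta)$, $\mu':=\eta nc_0$, and a small inverse-polynomial $\eta$.

\paragraph{Step 2:} define the loops.
For each edge, let $\gamma_e:=(b_e\alpha_1,\ \varphi_e\alpha_2/b_e)$. By the choice of $c_0$, we can pick $1\le b_e\le\poly$ so that
\begin{align}\label{eq:loop}
\int_{-1}^1(1+|\gamma_e'|^2)=\frac1{c_e},\qquad\int_{-1}^1A(\gamma_e)\cdot\gamma_e'=\varphi_e .
\end{align}
The second integral does not change when the closed loop $\gamma_e$ is translated.

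Fix a smooth $\vartheta:\R\to[0,1]$ with $\vartheta(t)+\vartheta(-t)=1$ and $\vartheta=1$ on $[1/2,\infty)$. We extend a function of signs $f(s)$ to the function $\sum_sf(s)\prod_k\vartheta(s_kx_k)$, which depends on the same coordinates. Let $d(x)$ be the extension of $d$. Let $\zeta(x)\in\R^2$ be the sum over $j$ of the extensions of $s\mapsto\gamma_{e(j,s)}(x_j)$, where $e(j,s)$ is the edge at $s$ in direction $j$.

The \emph{well} of $s$ is the set where $s_kx_k\ge1$ for all $k$. The \emph{neck} of $e(j,s)$ is the set where $|x_j|<1$ and $s_kx_k\ge1$ for all $k\ne j$. On the well of $s$, we have $\zeta=0$ and $d=d(s)$. On the neck of $e$, we have $\zeta=\gamma_e(x_j)$. Moreover, $\partial_j\zeta$ vanishes in a neighborhood of $\{|x_j|\ge1\}$.

\paragraph{Step 3:} define the potential.
Let $\rho$ be the following even function on $(-3,3)$. Set $\sqrt\rho=\sqrt\eta$ on $[0,1]$ and $\sqrt{\rho(t)}=b(3-t)$ on $[1+\eta,3)$, and interpolate between these two expressions by a smooth step. Choose $b=\sqrt{3/8}+O(\eta)$ so that $\int_1^3\rho=1$. Since $\rho\ge\eta$ on $[1,1+\eta]$, we have $\int_1^3\rho(t)^{-1}\big(\int_t^3\rho\big)\,dt\le2$. The Cauchy--Schwarz inequality and Fubini's theorem give
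\begin{align}\label{eq:hardy}
\int_1^3|f-f(1)|^2\rho\le2\int_1^3|f'|^2\rho .
\end{align}

Let $\mathcal G$ be the centered Gaussian density on $\R^2$ with covariance $\eta^4I$. Define
\[
\varrho(y,x):=\mathcal G(y-\zeta(x))\prod_j\rho(x_j),\qquad U:=\frac{\Delta\sqrt\varrho}{\sqrt\varrho}+\eta\,d(x).
\]
The box is $(-r,r)^2\times(-3,3)^n$, where $r\le\poly$ is an integer with $r\ge\max|\zeta|+2$. Put $S:=-|y-\zeta(x)|^2/(4\eta^4)$. Since $\rho'(x_j)\,\partial_j\zeta=0$,
\[
U=\sum_j\frac{(\sqrt\rho)''}{\sqrt\rho}(x_j)+\Delta S+|\nabla S|^2+\eta d .
\]
The first sum is smooth up to the boundary. When the other terms are expanded, each summand involves $y$ and at most four summands of $\zeta$ or their derivatives, hence at most $22$ coordinates. So this is a local instance of the stated size.

For Lipschitz $g$ vanishing where $\|y\|_\infty\ge r$, integration by parts gives
\[
H_U(\sqrt\varrho\,g)=\mathcal Q(g):=\int\big(|\nabla_Ag|^2+\eta d|g|^2\big)\varrho .
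\]
In the variables $x$ and $\xi:=y-\zeta(x)$, the measure $\varrho$ is a product, and each well has mass $1$.

\paragraph{Step 4:} prove the upper bound in \eqref{eq:goal}.
Let $u$ be a unit minimizer of $\mathcal E$. For $|t|\le1$, put
\[
\ell_e(t):=c_e\int_{-1}^t(1+|\gamma_e'|^2),\qquad\phi_e(t):=\int_{-1}^tA(\gamma_e)\cdot\gamma_e',
\]
and extend both functions by constants. Let $k_e^+:=\ell_ee^{i(\phi_e-\varphi_e)}$ and $k_e^-:=(1-\ell_e)e^{i\phi_e}$. By \eqref{eq:loop}, $k_e^\pm$ equals $1$ for $\pm t\ge1$ and $0$ for $\pm t\le-1$. With $D_j:=\partial_j-iA(\zeta)\cdot\partial_j\zeta$, define
\begin{align*}
g_0(x)&:=\sum_su(s)\prod_jk_{e(j,s)}^{s_j}(x_j),\qquad
g_1(x):=iA(\zeta)g_0+\sum_j\frac{\partial_j\zeta}{1+|\partial_j\zeta|^2}D_jg_0,\\
g(y,x)&:=g_0(x)+g_1(x)\cdot(y-\zeta(x)).
\end{align*}
The function $g_1$ is Lipschitz, because $\partial_jg_0$ jumps only at $x_j=\pm1$, where $\partial_j\zeta=0$.

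We first evaluate $\nabla_Ag$ at $\xi=0$. On the well of $s$, we have $g=u(s)$ and $\nabla_Ag=0$. On the neck of an edge $e$ in direction $j$, the components of $\nabla_Ag$ along $(x_j,y)$ are $(1,\gamma_e')\,D_jg_0/(1+|\gamma_e'|^2)$, and the others vanish. There $|D_jg_0|=\ell_e'\,|u(e_+)-e^{i\varphi_e}u(e_-)|$. By \eqref{eq:loop}, the neck contributes exactly $\eta c_e|u(e_+)-e^{i\varphi_e}u(e_-)|^2$ to the kinetic energy.

Now we bound the rest. Suppose that exactly $k$ coordinates of $x$ lie in $(-1,1)$. Then at most $2^k$ sign patterns contribute to $g_0$. Let $M(x)^2$ be $2^k$ times the sum of $|u(s)|^2$ over them. The functions $g_0,g_1$ and their gradients are bounded by $\poly\cdot M$. The integral of $M^2\prod_j\rho(x_j)$ over all such $x$ is $\binom nk(4\eta)^k$. Hence the regions with $k\ge2$ contribute at most $\eta^2\poly$ to the kinetic energy. Likewise, those with $k\ge1$ contribute at most $\eta^2\poly$ to the potential energy.

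Passing from $\xi=0$ to a general $\xi$ changes $g$ and $\nabla_Ag$ by at most $\poly\cdot(|\xi|+|\xi|^2)M$. Under $\mathcal G$, this costs at most $\eta^2\poly$. So does cutting $g$ off between $\|y\|_\infty=r-1$ and $\|y\|_\infty=r$, which affects only $|\xi|\ge1$. Therefore
\[
\mathcal Q(g)\le\eta\lambda+\eta^2\poly,\qquad\int|g|^2\varrho\ge1-\eta^2\poly .
\]

\paragraph{Step 5:} prove the lower bound in \eqref{eq:goal}.
By Step~4, it suffices to consider smooth $g$ with compact support in the box, $\int|g|^2\varrho=1$, and $\mathcal Q(g)\le\eta\poly$. Extend $g$ by zero in $y$, and put $g_\xi(x):=g(\zeta(x)+\xi,x)$. Let $u_\xi(s)$ be the mean of $g_\xi$ over the well of $s$, with respect to $\prod_j\rho(x_j)$.

We first show that these means carry almost all of the norm. From \eqref{eq:hardy} and the Cauchy--Schwarz inequality on $[-1,1]$,
\[
\int_{-1}^1|f|^2\rho\le C\eta\int_{-3}^3|f|^2\rho+C\int_{-3}^3|f'|^2\rho .
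\]
Apply this to $f=|g_\xi|$ in each coordinate. The diamagnetic inequality gives $|f'|\le\poly\cdot|\nabla_Ag|$, so the mass of $|g|^2\varrho$ outside the wells is at most $\eta\poly$. Inequality \eqref{eq:hardy} is also a Poincar\'e inequality, and it tensorizes. So the variance of $g_\xi$ on a well is at most twice the integral of $|\nabla_xg|^2$ over that well. Hence
\begin{align}\label{eq:norm}
\int\|u_\xi\|^2\,\mathcal G(\xi)\,d\xi\ge1-\eta\poly .
\end{align}

Next, fix $\xi$ and an edge $e$ in direction $j$. Fix the coordinates other than $x_j$ at values that occur in the neck of $e$, and regard $g_\xi$ as a function of $x_j$. Integrating the covariant derivative along $t\mapsto(\gamma_e(t)+\xi,t)$ and using \eqref{eq:loop}, we get
\[
\big|g_\xi(1)-e^{i\varphi_e}g_\xi(-1)\big|^2\le\frac1{\eta c_e}\int_{-1}^1|\nabla_Ag|^2\rho .
\]
Let $m_\pm$ be the $\rho$-means of $g_\xi$ over $\pm[1,3)$. By \eqref{eq:hardy} and the Cauchy--Schwarz inequality,
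\[
\big|m_+-e^{i\varphi_e}m_-\big|^2\le\Big(\frac1{\eta c_e}+4\Big)\Big(\int_{|x_j|<1}|\nabla_Ag|^2\rho+\int_{|x_j|\ge1}|\partial_{x_j}g|^2\rho\Big).
\]
Multiply by $\eta c_e$, average over the other coordinates using Jensen's inequality, and sum over $e$. The necks are disjoint, and on each well every partial derivative is used once. The potential energy on the well of $s$ is at least $\eta d(s)|u_\xi(s)|^2$, and it is nonnegative elsewhere. Integrating over $\xi$ gives
\[
(1+4\eta)\,\mathcal Q(g)\ge\eta\int\mathcal E(u_\xi)\,\mathcal G(\xi)\,d\xi\ge\eta\lambda\int\|u_\xi\|^2\,\mathcal G(\xi)\,d\xi .
\]
Together with \eqref{eq:norm}, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
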